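# Routing and Wavelength Assignment in Rings With Uniform Random Traffic: The Linear Programming Bound Is Exact With High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract—** Minimizing the number of wavelengths in an optical ring without converters is NP-hard, and the linear programming relaxation can underestimate the minimum. We show that both difficulties disappear under uniform random traffic. Suppose that the ordered node pairs of an $n$-node ring request independent, identically distributed Poisson numbers of lightpaths, with total mean between a fixed positive power of $n$ and $n^3$. With probability tending to one as $n$ grows, the minimum number of wavelengths *equals the value of the relaxation rounded up*. Converters then do not save even one wavelength. We give a formula for the optimum and a randomized polynomial algorithm that attains it. Converters are likewise unnecessary for shortest-path routing and for duplex lightpaths. The proof assembles some of the lightpaths into a rearrangeable switching network, which does the work of a converter.

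**Index Terms—** Circular-arc coloring, linear programming, random traffic, ring network, wavelength assignment.

## I. INTRODUCTION

A lightpath in an optical network without wavelength converters must keep one wavelength from its origin to its destination. Two lightpaths on the same fiber must have different wavelengths. The routing and wavelength assignment (RWA) problem is to meet a given set of requests under these rules with as few wavelengths as possible. Its linear programming relaxation allows requests to be split and ignores wavelength continuity.

Ozdaglar and Bertsekas [1] argued that this relaxation should nevertheless lead to optimal integer solutions for most traffic patterns. Their evidence included experiments on randomly loaded rings. They also proved that if two links of a ring separate all origins from all destinations, then feasibility of the relaxation implies feasibility without converters. Random traffic is almost never separated in this way, and they gave an unseparated instance for which the implication fails.

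For arbitrary traffic on a ring, wavelength assignment along fixed routes is NP-hard [3], and so is the joint problem [4]. Wilfong and Winkler [4] find a routing of minimum load $L$ in polynomial time. It can be served by $L$ wavelengths if one node has a converter, and by $2L-1$ wavelengths otherwise [2], [4]. Kumar [5] obtained smaller constant factors for fixed routes and for duplex lightpaths. Exact results are known for all-to-all traffic, where symmetry permits explicit constructions [6], [7]. Random traffic has been studied by simulation [8], [9]. To our knowledge, no exact result was available for it.

In this paper, we prove that with high probability the implication of [1] holds for uniform Poisson traffic, with no separation assumption and no spare wavelength.

The difficulty is that all links are nearly full. With $m$ requests, each fiber carries about $m/8$ lightpaths and has only about $\sqrt m$ idle channels. Nearly every wavelength must therefore be filled almost perfectly, and on the busiest links nothing may be wasted.

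Section II states the result. Section III constructs an optimal routing with very few nearly full links. Section IV shows that a random family of arcs can be split exactly into trips around the ring, even after a small arbitrary family has been added to it. Section V combines the two.

Several ideas come from earlier work. The connection between ring coloring and products of permutations is from [3], and fixing the number of clockwise lightpaths is from [4]. Section IV follows the absorption method [12], [13] and packs arcs in small random rounds, as in [15]. Embedding a permutation network in order to connect prescribed ends is an idea from [14].

## II. LINEAR PROGRAMMING BOUND

### A. Formulation and Main Result

The ring has $n$ nodes and $n$ edges, and each edge is a pair of opposite fibers. Each ordered pair of distinct nodes independently requests a Poisson number of lightpaths with mean $m/(n(n-1))$. Throughout, $\alpha>0$ is fixed and
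$$n^{\alpha}\le m\le n^3,\qquad n\to\infty .$$

Let $W_{LP}$ be the least possible maximum fiber load when each request may be divided between its two paths. Flow can be spread evenly over the wavelengths. Hence the relaxed problems of [1], with or without converters, are feasible with $W$ wavelengths exactly when $W\ge W_{LP}$.

Let $I_i$ be the set of edges on the shortest path of request $i$, with ties broken by a fair coin. Put $\ell_i=1/2-|I_i|/n$. Let $f(x)$ and $g(x)$ be the clockwise and counterclockwise loads of edge $x$ under shortest-path routing, and let $h=(f+g)/2$. Let $q(x,x')$ be the number of requests with $x,x'\in I_i$. For $u,v\in\{f,g,h\}$, define
$$P_{uv}(x)=\max_{x'}\,[u(x)+v(x')-q(x,x')],\qquad M_{uv}=\max_xP_{uv}(x),$$
and put
$$W^*=\left\lceil\max\left\{\frac{M_{ff}+M_{gg}}4,\ \frac{M_{fg}}2\right\}\right\rceil .$$

**Proposition 1 (Main Result):** For the traffic model above, the following hold with probability tending to one.

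a) The minimum number of wavelengths without converters is $\lceil W_{LP}\rceil=W^*$. It is therefore the same for every placement of converters.

b) Under shortest-path routing, the minimum number of wavelengths without converters equals the maximum fiber load.

c) Suppose that lightpaths are duplex, so that each occupies its wavelength on both fibers of its edges. Then the minimum number of wavelengths without converters equals the least maximum load of an integer routing.

In each case, a randomized polynomial algorithm finds an optimal solution with probability tending to one.

The lower bound in a) holds for all traffic. Suppose that the requests in a set $S$ take their longer paths. Let $\kappa_S$ be the resulting net increase in the number of clockwise lightpaths, and put
$$y_S(x)=\sum_{i\in S}\left(\tfrac12-\mathbf 1_{I_i}(x)\right).$$
The clockwise and counterclockwise loads become
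$$f+y_S+\kappa_S/2\quad\text{and}\quad g+y_S-\kappa_S/2. \tag{1}$$
Moreover,
$$y_S(x)+y_S(x')\ge-q(x,x'). \tag{2}$$
Both relations remain valid when membership in $S$ is fractional. A fractional routing of load at most $W$ therefore satisfies
$$2W\ge M_{ff}+\kappa_S,\qquad 2W\ge M_{gg}-\kappa_S,\qquad 2W\ge M_{fg}.$$
Thus $\lceil W_{LP}\rceil\ge W^*$. The lower bounds in b) and c) are immediate.

### B. Conventions

The letters $c$ and $C$ denote positive constants that may change from line to line. Put
$$\Lambda=\ln m,\qquad w=\Lambda m^{-1/3},\qquad \gamma=m^{-0.01}.$$
Note that $wn\ge\Lambda$. The edge opposite $x$ is $\bar x=x+\lfloor n/2\rfloor$, and $q(x,\bar x)=0$.

A Poisson variable of mean $\nu$ lies within $\Lambda\sqrt\nu+\Lambda^2$ of $\nu$, except with probability $e^{-c\Lambda^2}$. We apply this to polynomially many request counts and assume that all these *counting estimates* hold. In particular, for $u\in\{f,g,h\}$ and edges $x,y$ at distance at most $tn$,
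$$|u(x)-u(y)|\le C\Lambda\sqrt{mt}+C\Lambda^2. \tag{3}$$

## III. INTEGER ROUTING WITH FEW TIGHT LINKS

Call the seven functions $f,g,P_{ff},P_{fg},P_{gf},P_{gg},P_{hh}$ *profiles*. Define the *deficit* of an edge by
$$\delta(x)=\min_P\,[\max P-P(x)],$$
where $P$ ranges over the profiles. We first show that small deficits are rare. We then construct an optimal routing whose idle capacity is at least about a quarter of the deficit.

**Proposition 2:** Fix $\eta>0$, and consider an interval of $\beta n$ edges, where $\beta\ge\max\{1/m,1/n\}$. For large $n$, the probability that it contains an edge of deficit at most $\Lambda^2\sqrt{m\beta}$ is at most $m^\eta\beta$.

*Proof:* It suffices to treat one profile. Take $P=P_{uv}$.

If $x'$ is at distance $\Delta n\ge wn$ from $\bar x$, then $q(x,x')\ge cm\Delta^2$. This exceeds the bound (3) on $v(x')-v(\bar x)$. The maximum defining $P(x)$ is therefore attained within distance $wn$ of $\bar x$, and
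$$0\le P(x)-u(x)-v(\bar x)\le C\Lambda^2m^{1/3}. \tag{4}$$

Now let $x,y$ be at distance at most $tn\le wn$. For the relevant $x'$, the counts $q(x,x')$ and $q(y,x')$ differ only through requests that have an end between $x$ and $y$ and satisfy $\ell_i\le3w$. Hence
$$|(P-u)(x)-(P-u)(y)|\le Cmwt+C\Lambda^2. \tag{5}$$

Let $x$ be the first edge of the given interval. Fix a small $\zeta>0$, and put $t_j=m^{-j\zeta}$ and $a_j=\sqrt{mt_{j+1}}$. Among the indices $j\ge1$ with $t_{j+1}\ge\beta$, retain those of the following two kinds.

- If $t_{j+1}\ge m^{-1/3}$, put $F_j(y)=u(y)+v(\bar y)$.
- If $t_j\le m^{-1/3-\zeta}$, put $F_j(y)=u(y)$.

At least $\ln(1/\beta)/(\zeta\Lambda)-5$ indices are retained. By (4) and (5), $P-F_j$ varies by $O(\Lambda^2a_j)$ within distance $t_jn$ of $x$. For the profiles $f$ and $g$, simply take $F_j=P$.

Suppose that $P$ comes within $\Lambda^2\sqrt{m\beta}$ of its maximum in the interval. Follow $F_j$ away from $x$, in either direction, from distance $t_{j+1}n$ to distance $t_jn$. By the preceding paragraph and (3), it never rises more than $C\Lambda^2a_j$ above its initial value.

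To estimate the probability of this, choose two intervals with equally many nodes, one on each side of the ring between $x$ and $\bar x$. Let them stay at distance at least $3t_1n$ from both edges and cover all but $O(t_1n)$ nodes. Call a request *distant* if it has an end in one of them.

Consider a node within distance $t_1n+2$ of $x$ or $\bar x$. The contribution of distant requests to the increment of $f$, $g$ or $2h$ at this node is the difference of two independent Poisson variables with the same mean $\Theta(m/n)$. These contributions are independent from node to node. The other requests contribute sums of mean zero and variance $O(mt_1t_j)=O(a_j^2)$. By the counting estimates, these sums are $O(\Lambda^2a_j)$.

Up to a constant factor, the distant contribution along each stretch is thus a continuous-time simple random walk run for time $\Theta(mt_j)$. It is observed at time steps $O(m/n)=O(a_j^2)$. Between observations it moves by $O(\Lambda^2a_j)$, except with probability $e^{-c\Lambda^2}$. By the reflection principle, it stays below $C\Lambda^2a_j$ with probability $O(\Lambda^2m^{-\zeta/2})$.

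There are two walks for each retained index, and all of them are independent. Multiplication gives the bound $\Lambda^{O(1/\zeta)}m^{5\zeta}\beta$. Take $\zeta<\eta/6$. Q.E.D.

Divide the ring evenly into $\lceil m^{0.04}\rceil$ *blocks*. Call a block *bad* if it contains an edge of deficit at most $\Lambda m^{0.48}$. By Proposition 2 and Markov's inequality, with probability tending to one there are at most
$$r=m^{0.001}$$
bad blocks, even if the threshold is tripled. We assume this from now on.

We use the Okamura–Seymour theorem [10] for an undirected ring with nonnegative integer capacities. It gives an integer routing under two conditions:

- Any two edges have total capacity at least the number of requests that they separate.
- At every node, the two capacities and the number of request ends have an even sum.

The routing can be found in polynomial time [19].

**Proposition 3:** Let $H$ be a function on the edges with the following properties.

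1) The values of $2H$ are integers of one parity.
2) For some numbers $k_1,k_2$, the function $H$ is everywhere within $1$ of $\min\{k_1-f,k_2-g\}$, or everywhere within $1$ of $k_1-h$.
3) $H(x)+H(x')+q(x,x')\ge0$ for all $x,x'$.

Under the counting estimates, one can find a set $S$ with $|S|\equiv2H\pmod2$ such that $\ell_i\le w$ for all $i\in S$ and
$$y_S\le H-\max\{0,\delta/2-3\}.$$

*Proof:* Put
$$\rho(x)=\min_{x'}[H(x)+H(x')+q(x,x')],\qquad H'=H-\lfloor\rho/2\rfloor .$$
Then $H'$ still has properties 1) and 3).

By property 2), $\rho(x)\ge k-P_{uv}(x)-2$ for some profile $P_{uv}$, where $k$ is the sum of the two corresponding constants. Property 3), applied to a pair attaining $M_{uv}$, gives $k\ge M_{uv}-2$. Thus $\rho\ge\delta-4$, and it suffices to achieve $y_S\le H'$.

Give edge $x$ the undirected capacity $2h(x)+2H'(x)$. It is nonnegative by property 3) with $x'=x$. Two edges separate $2h(x)+2h(x')-2q(x,x')$ requests, so property 3) is the cut condition. The parity condition follows from property 1), because $2h$ is the load of a routing. We obtain a set $S$ with $y_S\le H'$. If $|S|$ has the wrong parity, then $H'-y_S\ge1/2$ everywhere, and we may reroute any one request.

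Now $H'-y_S$ is an integer. Call an edge *tight* if this integer is zero. Perform the following operations for as long as possible.

- Delete two requests $i,j$ from $S$ if $I_i\cap I_j$ contains no tight edge.
- Replace $i\in S$ by $j\notin S$ if $|I_j|>|I_i|$ and $I_i\setminus I_j$ contains no tight edge.

They preserve the parity and the inequality $y_S\le H'$, and they stop after polynomially many steps.

Let $i\in S$ have the shortest $I_i$, and suppose that $\ell_i>w$. Some request $j$ has $\ell_j\le w$. Hence $I_i$ contains a tight edge, since otherwise an operation would apply to $i$ and $j$. Let $J$ be the part of $I_i$ from its first tight edge $x$ to its last tight edge $x'$. Put $\Delta=1/2-|J|/n>w$.

For each $j\in S$, the set $I_j$ meets $J$ and is at least as long, so it contains $x$ or $x'$. Furthermore, $S$ contains every request with $I_j\supseteq J$ and $\ell_j\le w$. There are at least $cmw\Delta$ of these. Consequently,
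$$H'(x)+H'(x')=y_S(x)+y_S(x')\le-cmw\Delta .$$

On the other hand, $\rho(x)\le H(x)+H(\bar x)$, so $H'(x)\ge[H(x)-H(\bar x)]/2$. The same holds for $x'$. Each of $x,x'$ is within distance $\Delta n+2$ of the edge opposite the other. Thus (3) gives
$$H'(x)+H'(x')\ge-C\Lambda\sqrt{m\Delta}.$$
The two inequalities imply $mw^3\le C\Lambda^2$, whereas $mw^3=\Lambda^3$. This is a contradiction. Q.E.D.

Given $W$ wavelengths, the *slack* of a fiber is $W$ minus its load. Call a routing *admissible* for $W$ if it has the following two properties.

- Only requests with $\ell_i\le m^{-0.3}$ take their longer paths.
- Every fiber of every edge $x$ has slack between $\max\{0,\delta(x)/4-3\}$ and $m^{0.8}$.

**Proposition 4:** With probability tending to one, in each case of Proposition 1 one can find a routing that is admissible for the stated number of wavelengths.

*Proof:* In case b), this follows from (3) and the definition of $\delta$.

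In case c), the load is $2h+2y_S$. For an integer $W$ and a choice of parity, round $W/2-h$ down to a function $H$ with property 1). If some routing of that parity has load at most $W$, then $H$ has property 3) by (2). Apply Proposition 3 to the least $W$ for which either parity gives property 3). This $W$ is the least possible load, and the routing obtained has the required lower bound on slack.

In case a), put $\kappa=2W^*-M_{ff}$ and
$$H=W^*-\max\{f+\kappa/2,\ g-\kappa/2\}.$$
Property 3) follows from the definition of $W^*$. Let $S$ be given by Proposition 3. In view of (1), it remains to change $\kappa_S$ to $\kappa$. Their difference is even. It is $O(mw)$, since $|S|=O(mw)$ and the counting estimates give $\kappa=O(\Lambda\sqrt m)$.

Choose $\Theta(1/(\Lambda w))$ disjoint pairs of opposite intervals, each interval having $\lceil\Lambda wn\rceil$ nodes and avoiding the bad blocks. For one such pair, take two requests whose sets $I_i$ extend clockwise from the first interval to the second, and from the second to the first. Choose both to have the same direction of travel, with $\ell_i>w$.

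Adding these two requests to $S$ changes $\kappa_S$ by $2$ or $-2$, according to the direction chosen. It leaves $y_S$ unchanged outside the two intervals and raises it by at most one inside them.

Each pair of intervals supplies $\Theta(m\Lambda^2w^2)$ disjoint request pairs of either direction. The total supply is $\Theta(m\Lambda w)$, which suffices to reach $\kappa$. The increase in $y_S$ is $O(\Lambda^4m^{1/3})$, which is below $\delta/4$ outside the bad blocks. All added requests have $\ell_i=O(\Lambda w)\le m^{-0.3}$.

Finally, in cases a) and c) the number of wavelengths is within $O(\Lambda\sqrt m)$ of every shortest-path load, and $O(m^{0.7})$ requests are rerouted. The slack is therefore at most $m^{0.8}$. Q.E.D.

## IV. WAVELENGTH ASSIGNMENT ON A COARSE RING

In this section, the ring has $N$ nodes, called *marks*, where $m^{1/3}\le N\le m^{0.6}$. A fixed set of marks, containing all but $o(\gamma N)$ of them, is called *regular*. All arcs run clockwise between regular marks. A *lap* is a closed sequence of arcs that goes around the ring exactly once. The arcs of a lap can share one wavelength.

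Let $p=\Theta(m/N^2)$, and put
$$D=pN,\qquad \mu=m^{0.05}(1+p).$$
A *pool of intensity* $ap$ has an independent Poisson number of arcs, with mean $ap$, on each of a specified set of pairs. Splitting a pool at random gives independent pools.

A *demand* is an ordered pair of regular marks. We *join* it by a path of arcs whose total length is its clockwise length. Different demands must use different arcs. The abbreviation *w.o.p.* (with overwhelming probability) means with failure probability at most $\exp(-m^{0.01})$.

### A. Joining Demands

The first proposition uses up nearly all of a pool, but leaves a few demands unjoined. The second joins all demands of an arbitrary small family.

**Proposition 5:** Fix $a,\nu,\eta>0$, and put $d=a\nu D$. Let $U,Z,V$ be sets of $(1+o(1))\nu N$ regular marks, lying in three disjoint intervals in clockwise order. Take a pool of intensity $ap$ on $U\times Z$ and $Z\times V$. Take demands from $U$ to $V$, independent of the pool, with $(1+o(1))d$ demands at each mark and at most $\mu$ on each pair. Then w.o.p. demands can be joined by two-arc paths so that only $O(\eta d)$ demands and arcs remain at each mark.

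*Proof:* Split the arcs at each $z\in Z$ at random into $\lceil apm^{0.21}\rceil$ batches. This number tends to infinity, and each batch has intensity $\pi=\Theta(m^{-0.21})$. Process the first batch of every $z$, then the second, and so on. Stop after a fraction $1-\eta$ of all batches.

In a batch, call a mark of $U\cup V$ *active* if it has an arc. Consider the bipartite multigraph of unjoined demands between active marks. By König's theorem in its equitable form [19], it splits into as many matchings as its maximum degree, with sizes differing by at most one. Choose one matching uniformly and join its demands through $z$.

Let $e_0\to0$ be at least $m^{-0.01}$ and a large multiple of all the $o(1)$ terms in the statement. Put $e(t)=e_0\exp(10t/\eta)$. We claim that after a fraction $t\le1-\eta$ of the batches, each mark of $U\cup V$ has $(1-t\pm e(t))d$ unjoined demands.

Suppose that this has held so far. Marks are active independently, with probability $\pi(1-O(\pi))$, and $\pi d/\mu\ge m^{0.07}$. By Bernstein's inequality, w.o.p. every mark has $(1-t\pm2e(t))\pi d$ unjoined demands to active marks. The chosen matching then covers any given active mark with probability at least $1-4e(t)/\eta$.

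Each mark therefore loses a demand with conditional probability between $(1-5e(t)/\eta)\pi$ and $\pi$. Apply the martingale Chernoff bound, stopped at the first violation of the claim. W.o.p. the accumulated error, divided by $d$, is at most
$$\tfrac34e_0+\int_0^t\frac{5e(\tau)}{\eta}\,d\tau<e(t).$$
This proves the claim, and with it the assertion for $U\cup V$.

The matchings in a batch have nearly equal sizes, so the chosen one uses all but an $o(1)$ fraction of the batch. This proves the assertion for $Z$. Q.E.D.

Divide the marks evenly into twelve *sectors*, numbered $0,\dots,11$. Call a pair or an arc *layered* if it leads from one sector to the next. Give a demand of length $\theta N$ the *weight* $1/\theta$.

**Proposition 6:** There is an absolute constant $c_*>0$ with the following property. For fixed $a>0$, take a pool of intensity $ap$ on either

a) all pairs of length at most $(1/2-2\gamma)N$, or

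b) all layered pairs.

Then w.o.p. every family of demands of total weight at most $c_*aD$ at each mark can be joined, provided that each demand has length at least $\gamma N$ in case a), or advances by between four and twelve sectors in case b). The demands may depend on the pool.

*Proof:* Consider marks $x,z$ and an interval $Y$ with at least $\gamma N/20$ regular marks. Count the arcs from $x$ to $Y$, the arcs from $Y$ to $z$, and the two-arc paths from $x$ to $z$ through $Y$, whenever the pool is defined on the pairs concerned. W.o.p. all these counts are within a factor of two of their means. For the last count, expose the first arcs and apply Bernstein's inequality. Their multiplicities are at most $\mu$, while the mean is at least $cm^{0.14}\mu$.

For a demand of length $\theta N$, prescribe intervals for the intermediate marks of its path. In case a), use three intervals of length $\theta N/10$ centered at its quarter points. In case b), use the intervening sectors. The path then has $j$ arcs, where $4\le j\le12$.

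Across $i\ge2$ consecutive steps, there are $\Theta((ap)^i(\theta N)^{i-1})$ paths between any two eligible marks. This follows from the counts above.

Choose a path uniformly for each demand, and fix an arc $e$. Only demands with $\theta$ in a range of bounded ratio can use $e$. For $i\le j-2$, a demand starting at $x$ uses $e$ as its $i$th arc with probability
$$O\big(A_x/(a\theta D)^i\big).$$
Here $A_x$ counts the paths from $x$ to the tail of $e$ that consist of $i-1$ arcs of length $O(\theta N)$.

We have $\sum_xA_x=O((a\theta D)^{i-1})$, and each $x$ starts $O(c_*a\theta D)$ such demands. The expected number of these uses of $e$ is therefore $O(c_*)$. The last two positions are handled from the other end, since $j\ge4$.

Now sample $T=\lceil m^{0.1}\rceil$ paths for each demand. W.o.p. every arc lies on $O(c_*T)$ samples. For small $c_*$, each sample thus shares an arc with at most $T/6$ others.

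By the local lemma, lists of size $T$ in which each item has at most $T/6$ conflicts admit a conflict-free choice of one item per list [16]. Such a choice can be found in expected polynomial time [17]. Q.E.D.

### B. Exact Decomposition Into Laps

We use the five-stage Beneš network [11]. Every permutation of $\{1,\dots,b\}^3$ is a product of five permutations that change only coordinates $1,2,3,2,1$, respectively. The factors can be found by bipartite edge coloring.

Each stage has $b^2$ switches of size $b\times b$, indexed by the two coordinates that it leaves unchanged. Two switches in consecutive stages are connected by one *wire* if they agree in the coordinate that neither stage changes.

**Proposition 7:** Let $\mathcal B$ be a pool of intensity $p$ on all pairs of regular marks of length at most $(1/2-2\gamma)N$. There is a constant $\varepsilon>0$ such that w.o.p. the following holds. Let $\mathcal E$ be any family of arcs satisfying these conditions:

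1) Each arc has length at most $(1-\gamma)N$.
2) At each mark, the sum of $N/(N-|A|)$ over the incident arcs $A\in\mathcal E$ is at most $\varepsilon D$.
3) The family $\mathcal B\cup\mathcal E$ has the same load on all edges.

Then $\mathcal B\cup\mathcal E$ can be partitioned into laps, in randomized polynomial time.

*Proof:* Choose constants in the order
$$1\gg a_1\gg a_0,\ 1/k\gg\eta,\ \varepsilon,$$
where $k$ is an integer. Set aside from $\mathcal B$ a pool $\mathcal R_0$ of intensity $a_0p$ on all its pairs, and a pool $\mathcal R_1$ of intensity $a_1p$ on the layered pairs. To *close* an arc or a path means to complete it to a lap by joining the demand from its end to its start.

*Step 1: Lay out a switching network.* The remaining layered arcs have intensity $p_1=(1-a_0-a_1)p$. Put $b=\lfloor(p_1N^2/144)^{1/3}\rfloor$. Place the five stages of the Beneš network in sectors $0,2,4,6,8$, putting each switch at an independent uniform regular mark. Each wire becomes a demand.

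Since $b^2/N\ge m^{0.06}$, w.o.p. the wire degrees between consecutive stages are $(1+o(1))p_1N/12$. Since $b=O(N)$, w.o.p. no mark receives more than $m^{0.02}$ switches with a common coordinate value. Expose one stage and apply the Chernoff bound to the next. It follows that w.o.p. no pair of marks has more than $\mu$ wires.

Apply Proposition 5 to each of the four sets of wires, using the layered arcs between sectors $0$ and $8$.

*Step 2: Pack the long arcs.* Divide each sector evenly into $k$ *bins*. The *span* of an arc is the number of bins by which it advances. Put $K=2k-2$. For $-K\le i\le K$, let
$$j(i)=\begin{cases}i+K,&i\le0,\\ i-K-1,&i>0.\end{cases}$$
Each of $i$, $j(i)$ and $-i-j(i)$ runs once through $\{-K,\dots,K\}$.

For every starting bin and every $i$, form the triangle of bins with spans
$$4k+i,\qquad 4k+j(i),\qquad 4k-i-j(i).$$
Every bin pair of span between $2k+2$ and $6k-2$ occurs once in each of the three positions. Split its arcs at random equally among these occurrences. In each triangle, apply Proposition 5 to close the arcs of one side with the arcs of the other two.

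*Step 3: Pack the short arcs that are not layered.* Each bin pair of span $i\in\{1,\dots,2k-1\}$ lies on exactly one twelve-sided cycle of bins with alternating spans $i$ and $2k-i$. Two successive sides advance by exactly two sectors. Hence either all sides of the cycle are layered, or none is.

For each cycle of the second kind, select six alternate bins. Sample $\lfloor(1-a_0)p(N/(12k))^2\rfloor$ independent hexagons, each with one uniform regular mark in each selected bin. Treat their sides as demands. W.o.p. these satisfy the hypotheses of Proposition 5, which we apply through the other six bins.

*Step 4: Complete the demands and close $\mathcal E$.* The demands left unjoined in Steps 1–3 have bounded weights, and there are $O(\eta D)$ of them at each mark. Add the demands that close the arcs of $\mathcal E$. Proposition 6a) joins all of them in $\mathcal R_0$. Every wire is now a path of arcs. Every other arc used so far belongs to a completed lap.

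*Step 5: Close the remaining arcs that are not layered.* These arcs were left by Proposition 5, belong to $\mathcal R_0$, or have one of the boundedly many omitted spans. There are $O((\eta+a_0+1/k)D)$ of them at each mark. Their closing demands advance by between five and twelve sectors. Proposition 6b) joins these demands in $\mathcal R_1$.

*Step 6: Clear sectors $0$ through $8$.* Remove all completed laps. Only wires and layered arcs remain. The load is still constant, so each mark has equally many entering and leaving arcs.

The wires alone have this property in sectors $1,\dots,7$. The other arcs between sectors $0$ and $8$ therefore split into paths from sector $0$ to sector $8$. Each mark is an end of $O(a_1D)$ such paths. Close them by Proposition 6b), using the untouched pool of intensity $p_1$ on the four steps from sector $8$ to sector $0$. Remove these laps as well.

*Step 7: Set the switches.* Apart from the wires, the remaining arcs split into paths from sector $8$ to sector $0$. By conservation at each mark, we can attach one of these paths to each output of the switching network and one to each input. They define a bijection from outputs to inputs.

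Set the switches to realize the inverse bijection. Each path then forms a lap with four wires, and every arc is used exactly once. Q.E.D.

## V. WAVELENGTH ASSIGNMENT ON THE ORIGINAL RING

We would like to apply Proposition 7 by extending each lightpath to nearby marks. Extensions consume slack, which is scarce in the bad blocks. There we instead attach lightpaths to one another, taking care that no resulting chain goes all the way around the ring.

**Proposition 8:** With probability tending to one, every routing that is admissible for an integer $W$ has an assignment of $W$ wavelengths without conversion. This holds for both unidirectional and duplex lightpaths.

*Proof:* Consider the lightpaths of one direction, or all lightpaths in the duplex case. Regard them as clockwise arcs, each with a *start* and a *finish*.

*Step 1: Choose the marks and the pool.* If $n\le m^{0.6}$, let every node be a regular mark. Otherwise, subdivide each block evenly into $\lceil m^{0.48}\rceil$ *cells*, and use their boundary nodes as marks. Then $N\sim m^{0.52}$. Call a mark regular if it is neither inside nor on the boundary of a bad block.

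To *round* an arc is to move its start backward and its finish forward to the nearest marks. Call an end regular if it rounds to a regular mark. An irregular end lies within one cell of a bad block.

Consider pairs of marks of length between $2$ and $(1/2-2\gamma)N$. The numbers of arcs that round to these pairs do not depend on the admissible routing. They are independent Poisson variables whose means agree up to a factor $1+O(m^{-0.08})$. Declare each such arc *spare* with a probability between $1/\Lambda$ and $3/\Lambda$, chosen so that the other arcs have a common intensity $p=\Theta(m/N^2)$.

When $N=n$, treat pairs of length one in the same way. Otherwise, declare their arcs spare and supply fictitious arcs of intensity $p$. There are $O(\Lambda^2)$ of each kind per cell.

Let $\mathcal B$ consist of the nonspare and fictitious arcs on these pairs whose two marks are regular. There are at most $\exp(O(r\Lambda))$ possible sets of regular marks. By a union bound, the conclusion of Proposition 7 holds for all of them, and hence for the actual one.

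*Step 2: Treat the hard arcs.* Call an arc *hard* if its request has $\ell_i<\gamma$ or both its ends are irregular. This step is needed only when $n>m^{0.6}$.

Put $s=m^{0.002}$. If $n>m/s$, divide the nodes into *groups* of $\Theta(sn/m)$ consecutive nodes. Otherwise, let each node be a group. A group has on average $\Theta(s')$ arc ends, where $s'=\max\{s,m/n\}$.

Suppose first that $n>m/s$. Call a node *critical* if an edge within three groups of it has deficit at most $\Lambda s$. We claim that, with probability tending to one, no hard arc has a critical end.

Deleting one request changes every deficit by at most six. Suppose that a request violates the claim. After its deletion, one of its ends is still critical for the threshold $2\Lambda s$. Its other end is either within $\gamma n$ of the opposite point, or in or next to a block that is bad for the doubled threshold. There are at most $r$ blocks of the latter kind.

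By the Mecke formula for Poisson traffic [18], we may count such requests in expectation by choosing their ends independently of the remaining traffic. Proposition 2, with $\beta=\Theta(s^2/m)$, bounds the expectation by
$$Cm\cdot\frac{m^\eta s^2}{m}\cdot(\gamma+rm^{-0.04})=O(m^{\eta-0.006}).$$
This proves the claim.

For each irregular finish of a hard arc, choose a spare *partner* arc starting in the next group. For each irregular start of a hard arc, choose one finishing in the preceding group. If $n\le m/s$, use the same node instead. Require each partner to have length between $n/20$ and $n/10$, and its other end to be more than two blocks from every bad block.

By the counting estimates, a group contains
$$O\big(\gamma s'+r(m^{-0.04}s'+\Lambda^2)\big)=o(s'/\Lambda)$$
ends of hard arcs. The same bound covers the candidates excluded by the condition on their other end. Each group has $\Omega(s'/\Lambda)$ candidates of either kind, so the partners can be chosen distinct. No arc is eligible at both of its ends.

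Merge each hard arc with its partners and the intervening idle channels. The merged arc has regular ends and length below $3n/4$. This uses $O(s)$ idle channels per edge, and only near ends that are not critical, so admissibility provides enough slack. When $n\le m/s$, no idle channels are used.

*Step 3: Round the regular ends.* Round all regular ends that remain, and insert the fictitious arcs of $\mathcal B$. If $N=n$, nothing changes. Otherwise, this step and the preceding one together use $O(m^{0.48})$ channels per edge outside the bad blocks, where the slack was at least $\Lambda m^{0.48}/4-3$. The load is still at most $W$.

Each arc with an irregular end now has exactly one such end. Its length before rounding was at most $(1/2-\gamma)n$.

*Step 4: Fill the idle channels.* We introduce dummy arcs, beginning at *openings* and ending at *closings*. Place one opening at each irregular finish and one closing at each irregular start. At a regular mark with $a$ finishes and $a'$ starts, place
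$$(a-a')^++\lceil D/\Lambda\rceil\ \text{ openings}\quad\text{and}\quad(a'-a)^++\lceil D/\Lambda\rceil\ \text{ closings}.$$
Both $a$ and $a'$ are $(1+o(1))D/2$, so these numbers are $o(D)$.

At each node, the number of openings minus the number of closings is the change in slack. Unroll the ring into a line and number the openings and the closings consecutively. Align the two numberings so that, at every edge, the index of the last opening minus that of the last closing equals the slack.

Connect each opening to the closing with the same index. The resulting dummy arcs are periodic, have nonnegative lengths, and fill every edge to load exactly $W$.

Since the slack is at most $m^{0.8}$, a dummy arc passes at most $m^{0.8}\Lambda/D=o(\gamma N)$ regular marks. The bad blocks have total length $o(\gamma n)$. Every dummy arc therefore has length $o(\gamma n)$.

At each irregular end, merge the arc with its dummy arc. Discard any unmerged dummy arcs of length zero. All ends are now regular marks. Each chain formed in this step has at most two real arcs and one dummy arc, so it spans at most $(1-\gamma)N$ cells.

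*Step 5: Decompose.* The arcs of $\mathcal B$ have not been merged with anything. Let $\mathcal E$ consist of all other arcs and chains. There are $o(D)$ of them at each mark.

Only the chains of Step 4 with two real arcs can be longer than $0.8N$. Each end of such a chain belongs to a request whose other end is in or next to a bad block. There are $O(rm^{-0.04}D)=o(\gamma D)$ such ends at each mark.

All conditions of Proposition 7 thus hold. It partitions $\mathcal B\cup\mathcal E$ into laps, and there are exactly $W$ laps because the load is $W$. Assign one wavelength to each lap. The original lightpaths within a lap are edge-disjoint, and each keeps one wavelength throughout. Q.E.D.

*Proof of Proposition 1:* Propositions 4 and 8 give solutions with the stated numbers of wavelengths. In cases a) and b), the two directions use different fibers and are colored separately. The lower bounds were established in Section II. The construction consists of computing the profiles, Okamura–Seymour routing, the exchanges of Section III, bipartite edge coloring, path sampling and the algorithmic local lemma. All of these run in randomized polynomial time. Q.E.D.

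## VI. CONCLUSION AND EXTENSIONS

For uniform Poisson traffic with $n^\alpha\le m\le n^3$, the relaxation determines the exact wavelength requirement of a ring with probability tending to one. Neither integrality nor wavelength continuity adds to it beyond rounding up. Instances such as Example 1 of [1], where the relaxation is feasible and the integer problem is not, have vanishing probability.

The result concerns the number of wavelengths. It does not assert that the relaxation has an integer optimum for the convex link costs of [1]. It is also asymptotic, and the small exponents in the proof give no useful guarantee for rings of practical size.

Two extensions remain open. One is to identify the nonuniform traffic distributions for which the same equality holds. The other is to decide whether random traffic can supply its own converters in tori and in interconnected rings.
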